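# Exploiting Remote Side-Information: The Exact Trade-off Between Regret and Communication in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless learner can find the best channel faster if it observes side-information, such as interference, that has a known mean and is correlated with the rate. Existing algorithms need both measurements in one place, although they are often taken by different terminals. We determine how much of the gain survives when the two terminals may exchange only $b\log_2T$ bits in $T$ rounds. We assume jointly Gaussian measurements with unknown nonsingular covariance, a known horizon, shared randomness, and no signalling through timing. For every $b>0$ and every instance with a unique best channel, we find the optimal coefficient of $\log T$ in the regret. The lower bound covers all consistent policies, with any number of rounds of interaction. A policy that spends almost all its bits on one message attains it. For $b<1$, at least a fraction $1-b$ of the coefficient without side-information remains, however strong the correlation. As the correlations approach one, the optimal fraction tends to $(1-b)_+$ for any fixed number of channels, because part of the communication cost is paid only once for all of them.

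## I. Introduction

The rate achieved on a wireless channel is measured at the receiver. The quantities that explain its fluctuations are often measured elsewhere: interference may be sensed by the transmitter, or reported by another base station over a back-haul. Hanawal and Darak [1] use such measurements as control variates in a multi-armed bandit. Their regret bound carries a factor $1-\rho_i^2$ for channel $i$, where $\rho_i$ is the correlation between reward and side-information. Their estimator uses the products of the two measurements, so one terminal has to forward its samples to the other.

We ask how far this traffic can be cut. It may seem that almost none is needed, since sample means are cheap to send and a short pilot estimates the correlation well. However, before abandoning a channel, the learner must exclude with error probability about $1/T$ that the channel is good and its measurements only appeared to be strongly correlated. We compute what this costs. For jointly Gaussian arms and the link model of Section II, our contributions are as follows:

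- In Section III we show that a consistent policy exchanging at most $b\log_2T$ bits has regret at least $(C(b)-o(1))\log T$ on every instance with a unique best arm. The constant $C(b)$ is the value of an explicit minimization with one variable per sub-optimal arm.
- In Section IV we give an algorithm, CwSI-Hash, that attains $C(b)$ without knowing the gaps or covariances. It sends one hash that serves all the arms.
- In Section V we evaluate the trade-off. If some sub-optimal arm has $\rho_i\neq0$, no finite $b$ recovers the full gain. With two arms and a vanishing gap, $\log_2T$ bits give the factor $\sqrt{1-\rho^2}$ in place of $1-\rho^2$.

### A. Related Work

Bandits with control variates were studied in [1], [2], and with intermittently available control variates in [3]. Ji et al. [4] found the optimal regret coefficient for co-located Gaussian observations, with the side-information mean estimated from a large offline sample. Their coefficient is the limit of $C(b)$ as $b\to\infty$. The limit as $b\to0$ is the classical coefficient for Gaussian rewards of unknown variance [5]–[7]. Work on bandits with few feedback bits [8], [9] compresses rewards alone, so there is no correlation between terminals to verify.

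The closest techniques come from distributed hypothesis testing [10]–[12]. Exact exponents are known for testing against independence, also with interaction [14], and against conditional independence [13]. Our problem also involves alternatives whose correlation is weaker than the true one but not zero. For the related task of estimating a Gaussian correlation interactively, the local upper and lower bounds of Hadar et al. [15] differ by a factor $(1+|\rho|)^2$. We need a comparison that loses no such factor, and we prove one in Lemma 2.

Several ingredients are borrowed. Quantizing and binning is due to Han [11] and Shimokawa, Han and Amari [12]. One hash for many instances is familiar from equality testing [16]. Our lower bound uses the conditioning of direct-sum proofs [17] and the change-of-measure route to strong converses [18]. The proof of Lemma 2 adapts the semigroup argument for log-Harnack inequalities [19]. The estimate, test and commit structure of the algorithm is as in [20].

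## II. Problem Setup

There are $K\ge2$ channels, called arms. The $s$-th play of arm $i$ generates a reward $X_{s,i}$ and side-information $W_{s,i}$. These pairs are independent across $s$ and $i$. For each arm they follow a fixed bivariate Gaussian law with nonsingular covariance. The reward has mean $\mu_i$ and variance $\sigma_i^2$, the side-information has mean $\omega_i$, and their correlation is $\rho_i$. As in [1], only the $\omega_i$ are known.

The *learner* chooses the arms and observes one coordinate of each pair. A *remote terminal* observes the other. Our results hold whether the remote coordinate is the side-information or the reward. A policy for horizon $T$ with budget $b>0$ obeys three rules.

1. The terminals share a random seed. They exchange at most $b\log_2T$ bits in total, over all arms and both directions. The sender of the next bit is determined by the seed and the earlier bits.
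2. The learner chooses its arms, its bits, and the times at which bits are exchanged, using the seed, its own measurements and the earlier bits.
3. The remote terminal stores its measurements in one list per arm. It computes each bit from the seed, the earlier bits and the entries it reads. It sees neither the round number nor the lengths of the lists, and the policy never makes it read an entry that does not yet exist.

Without the third rule, the timing of the plays would be an uncounted communication channel.

Let $\mu^\star=\max_i\mu_i$ and $\Delta_i=\mu^\star-\mu_i$, and let $N_i(T)$ be the number of plays of arm $i$. The regret is
$$\mathfrak R_T=\sum_i\Delta_i\,\mathbb E[N_i(T)].$$
A policy, specified for every $T$, is *consistent* if $\mathfrak R_T=o(T^a)$ for all $a>0$ on every instance. Limits in $T$ are taken with the instance fixed. Logarithms are natural unless marked otherwise, and $L=\log T$.

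## III. Lower Bound for Gaussian Distributions

In this section, sums and maxima run over the sub-optimal arms. Put
$$\delta_i=\frac{\Delta_i}{\sigma_i},\qquad \varepsilon_i=1-\rho_i^2,\qquad d_i=\tfrac12\log(1+\delta_i^2),\qquad d_i^+=\tfrac12\log\Big(1+\frac{\delta_i^2}{\varepsilon_i}\Big).$$
The optimal coefficients without side-information and with co-located side-information are $C_0=\sum_i\Delta_i/d_i$ and $C_\infty=\sum_i\Delta_i/d_i^+$.

For $\varepsilon=1-\rho^2$ and $\delta^2<g<\delta^2/\varepsilon$, define
$$\kappa(\delta,\rho,g)=\frac{g(g-\delta^2)}{(1+g)(\delta^2-\varepsilon g)}.$$
The description cost of discarding arm $i$ after $xL$ plays is
$$\iota_i(x)=\frac x2\log\Big(1+\varepsilon_i\,\kappa\big(\delta_i,\rho_i,e^{2/x}-1\big)\Big),\qquad \frac1{d_i^+}<x<\frac1{d_i}.$$
Set $\iota_i(x)=0$ for $x\ge1/d_i$, and $\iota_i(x)=\infty$ for the remaining $x>0$. Finally, let
$$\boxed{\,C(b)=\min\Big\{\sum_i\Delta_ix_i\ :\ x_i>0,\ \ \sum_i\iota_i(x_i)+\max_i\,(1-d_ix_i)\le b\Big\}.\,}\tag{1}$$
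The rewards of arm $i$ alone supply a fraction $d_ix_i$ of the evidence needed to discard it. The link must make up the shortfall $1-d_ix_i$. The description costs add over the arms, but only the largest shortfall is paid.

The following facts are checked in Appendix A.

**Lemma 1.** *Each $\iota_i$ is non-increasing. Further, let $0<\rho<1$, $\delta^2<g<\delta^2/\varepsilon$, $\kappa=\kappa(\delta,\rho,g)$ and $r_0=(g-\delta^2)/(g\rho)$. Then $0<r_0<\rho$ and $(1+g)\kappa(\rho-r_0)=gr_0$, and for all real $r$,*
$$1+\delta^2-r^2-(1+g)\big[1-r^2-\kappa(\rho-r)^2\big]=\big(g+(1+g)\kappa\big)(r-r_0)^2.\tag{2}$$

Conditioning on the exchanged bits multiplies the law of the two terminals' data $(Y,Z)$ by a product $f_1(y)f_2(z)$. Our main tool limits how well such a product separates two Gaussian laws. The *cross coefficient* of a bivariate Gaussian law is the coefficient of $yz$ in its log-density. It equals the covariance divided by the determinant of the covariance matrix. For $(Y,Z)\sim\pi$, write $\mathcal H(\pi)=h(Y|Z)+h(Z|Y)$, where $h$ is differential entropy.

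**Lemma 2.** *Let $P,Q,P_*,Q_*$ be nonsingular bivariate Gaussian laws. Suppose that $P_*$ has the cross coefficient of $P$, that $Q_*$ has that of $Q$, and that $P_*$ and $Q_*$ have the same marginals. Let $\varrho$ and $r$ be the correlations of $P_*$ and $Q_*$, and let*
$$\lambda=\frac{(\varrho-r)^2}{(1-\varrho^2)(1-r^2)}.$$
*Let $f(y,z)=f_1(y)f_2(z)$, where $f_1,f_2:\mathbb R^n\to[0,\infty)$ are bounded, measurable and of bounded support, with $P^n(f)>0$. Then, for $\pi=fP^n/P^n(f)$,*
$$\log\frac{Q^n(f)}{P^n(f)}\ \ge\ \mathbb E_\pi\log\frac{dQ^n}{dP^n}+n\,\mathrm{KL}(P_*\|Q_*)+\lambda\big[\mathcal H(\pi)-n\mathcal H(P_*)\big].\tag{3}$$

The proof is in Appendix B. It leads to our main result, proved in Appendix C.

**Theorem 1.** *In the model of Section II, every consistent policy with budget $b$ satisfies*
$$\liminf_{T\to\infty}\frac{\mathfrak R_T}{\log T}\ge C(b)$$
*on every instance with a unique best arm.*

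**Remark 1.** The alternative instances in the proof leave the law of every $W_{s,i}$ unchanged. The bound therefore holds even if these laws are completely known.

## IV. Algorithm for Gaussian Distributions

Let $\gamma=L^{-1/8}$ and $\ell=\lfloor(1-\gamma)b\log_2T\rfloor$. We first construct a test certifying that all arms other than a leader $j$ have mean below a threshold $\theta$. For each $i\ne j$, it takes a sign and design values $\tilde\delta_i>0$ and $\tilde\rho_i\in[0,1)$.

A *plan* is a choice of integers $5\le n_i\le L^2$ for $i\neq j$. Define $g_i$ by $(1+g_i)^{(n_i-3)/2}=n_iT$. Call arm $i$ *plain* if $g_i\le\tilde\delta_i^2$, and *coded* if $\tilde\delta_i^2<g_i<\tilde\delta_i^2/(1-\tilde\rho_i^2)$. For a coded arm, put
$$\kappa_i=\gamma+\kappa(\tilde\delta_i,\tilde\rho_i,g_i),\qquad a_i=\sqrt{\frac{\kappa_i}{1+\kappa_i}},\qquad a_i^+=a_i+\frac{1-a_i}{n_i}.$$
Let $p_i$ be the probability that a uniform unit vector in $\mathbb R^{n_i-1}$ has its first coordinate in $[a_i,a_i^+]$. Set
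$$M_i=\lceil n_i/p_i\rceil,\qquad \Lambda_i=M_i\,(1-\tilde\rho_i^2a_i^2)^{(n_i-2)/2}.$$
The plan is *admissible* if every arm $i\ne j$ is plain or coded, and every coded arm $i$ satisfies
$$2^{-\ell}\,(1+\tilde\delta_i^2)^{-(n_i-2)/2}\prod_{k\text{ coded}}\Lambda_k\le\frac1T.\tag{4}$$

The test uses $n_i$ fresh samples of each arm $i\neq j$. Let $\bar X_i,\bar W_i$ be their means and $S_{X,i},S_{W,i}$ their standard deviations, with divisor $n_i$. Let $y_i$ and $z_i$ be the remote and local sample vectors, centered and scaled to unit length, with $z_i$ multiplied by the given sign.

For each coded arm, the seed supplies $M_i$ independent codewords, uniform among the unit vectors of $\mathbb R^{n_i}$ whose coordinates sum to zero. It also supplies an independent, uniformly random hash function from tuples of codeword indices to $\{0,1\}^\ell$. The test passes if the following three steps succeed. The last two are skipped if no arm is coded.

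- **(T1)** For all $i\ne j$, $\ \theta-\bar X_i\ge(\tilde\delta_i+\gamma)S_{X,i}$ and $|\bar W_i-\omega_i|\le\gamma S_{W,i}$. Each terminal checks its own conditions.
- **(T2)** For each coded arm, the remote terminal finds the first codeword $u$ with $\langle u,y_i\rangle\in[a_i,a_i^+]$. It sends the hash of the tuple of their indices.
- **(T3)** The learner finds some tuple with this hash whose codewords satisfy $\langle u,z_i\rangle\ge\tilde\rho_ia_i^+$ for every coded arm.

**Proposition 1.** *Fix $j$, $\theta$, the design values, the signs and an admissible plan. On any Gaussian instance with $\mu_i\ge\theta$ for some $i\ne j$, the test passes with probability at most $2/T$.*

### A. Algorithm: CwSI-Hash

A real number is *reported* by clipping it to $[-L,L]$ and rounding it to a multiple of $1/L$, which takes $O(\log L)$ bits. The algorithm, Certification with Side-Information and a Hash, is as follows.

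> **CwSI-Hash.** Input: $K,T,b$ and the $\omega_i$.
>
> 1. Play each arm $\lceil\sqrt L\rceil$ times, with all remote samples reported. Compute the sample estimates $\hat\mu_i,\hat\sigma_i,\hat\rho_i$, and let $j=\arg\max_i\hat\mu_i$.
> 2. Play $j$ another $\lceil L^2\rceil$ times. Let $\theta$ be the reported mean of these rewards.
> 3. For $i\neq j$, let $\tilde\delta_i$ and $\tilde\rho_i$ be the reported values of $(\theta-\hat\mu_i)/\hat\sigma_i-2\gamma$ and $(|\hat\rho_i|-\gamma)_+$, and take the sign of $\hat\rho_i$. Choose and send an admissible plan minimizing $\sum_{i\ne j}(\theta-\hat\mu_i)n_i$. If an estimate is undefined, some $\tilde\delta_i\le0$, or no plan is admissible, go to Step 5.
> 4. Run the test. If it passes, play $j$ until the end.
> 5. Otherwise, play each arm another $\lceil L^2\rceil$ times. Then play the arm with the largest reported mean of these rewards until the end.

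Apart from the hash, the algorithm uses $O(K\sqrt L\log L)=o(\gamma L)$ bits. It therefore meets the budget once $T$ exceeds a number depending only on $K$ and $b$. For smaller $T$, let it play arbitrarily and send nothing.

### B. Analysis of CwSI-Hash

Proposition 1 and the next theorem are proved in Appendix D.

**Theorem 2.** *In the model of Section II, for every $b>0$, CwSI-Hash is consistent. On every instance with a unique best arm,*
$$\lim_{T\to\infty}\frac{\mathfrak R_T}{\log T}=C(b).$$

**Remark 2.** The algorithm searches random codebooks exhaustively. Its purpose is to show that Theorem 1 cannot be improved, and we make no claim about its running time or its performance at short horizons.

## V. Application to Heterogeneous Networks

Consider a pico base station that learns its best channel while a macro base station reports interference over a back-haul, as in [1]. Under our model, the value of a given back-haul budget follows from (1).

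**Corollary 1.** *Suppose the best arm is unique.*

1. *We have $\max\{C_\infty,(1-b)C_0\}\le C(b)\le C_0$, and $C(b)\to C_\infty$ as $b\to\infty$. If some sub-optimal arm has $\rho_i\ne0$, then $C(b)>C_\infty$ for every finite $b$.*
2. *If $|\rho_i|\to1$ for all sub-optimal arms, with $K,\Delta_i,\sigma_i$ fixed, then $C(b)\to(1-b)_+C_0$.*
3. *Let the $K-1$ sub-optimal arms share the same $\Delta$, $\sigma$ and $\rho\neq0$, and put $\varepsilon=1-\rho^2$. As $\Delta/\sigma\to0$, the ratio $C(b)/C_0$ tends to the unique $\chi\in(\varepsilon,1)$ with*
$$(1-\chi)\Big(1+\frac{(K-1)\varepsilon}{\chi-\varepsilon}\Big)=b.\tag{5}$$

*Proof.* Feasibility in (1) forces $x_i\ge(1-b)/d_i$ and $x_i\ge1/d_i^+$, the latter strictly if $\rho_i\neq0$. The point $x_i=1/d_i$ is always feasible, and any point with all $x_i>1/d_i^+$ is feasible for large $b$. This gives part 1.

For fixed $x>0$, $\iota_i(x)\to0$ as $\varepsilon_i\to0$. Hence $x_i=((1-b)_++\eta)/d_i$ is eventually feasible for each $\eta>0$, which gives part 2.

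For part 3, write $x_i=\chi_i/d_i$, where we may take $\chi_i\le1$. For fixed $\chi_i\in(\varepsilon,1]$, the cost $\iota_i$ tends to the convex decreasing function $\varepsilon(1-\chi_i)/(\chi_i-\varepsilon)$. By monotonicity of $\iota_i$, every limit point of minimizers satisfies the limiting constraint. By convexity, its average is then at least $\chi$. Conversely, $\chi_i=\chi+\eta$ is eventually feasible. ∎

The table evaluates (5). The case $K=8$ is the number of channels in the cognitive radio experiments of [1].

| $K$ | $\rho^2$ | $b=1/2$ | $b=1$ | $b=2$ | $b=10$ | $b\to\infty$ |
|---|---|---|---|---|---|---|
| 2 | 0.90 | 0.585 | 0.316 | 0.171 | 0.110 | 0.100 |
| 2 | 0.99 | 0.510 | 0.100 | 0.020 | 0.011 | 0.010 |
| 8 | 0.90 | 0.758 | 0.589 | 0.400 | 0.164 | 0.100 |
| 8 | 0.99 | 0.557 | 0.236 | 0.071 | 0.018 | 0.010 |

**Effect of coding across channels:** Suppose instead that each arm has its own remote terminal and a fixed budget $b_i$, with $\sum_ib_i=b$. Appendix C, applied with the samples of all other arms placed in the seed, shows that sub-optimal arm $i$ needs at least $(1-b_i-o(1))L/d_i$ plays. For identical sub-optimal arms, a fraction $1-b/(K-1)$ of $C_0$ then remains. With $K=8$, $\rho^2=0.99$ and $b=2$, this is at least $0.714$, against $0.071$ for the shared link at small gaps.

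## VI. Conclusions

For jointly Gaussian arms and a link without timing information, we found the optimal coefficient of logarithmic regret at every budget $b\log_2T$. The gain from side-information vanishes as $b\to0$ and becomes complete only as $b\to\infty$. The coefficient does not depend on which terminal holds the rewards, and interaction beyond $o(\log T)$ control bits does not improve it. Unknown horizons, non-Gaussian arms and efficient codes are not covered here.

## Appendix A: Proof of Lemma 1

Since $\rho-r_0=(\delta^2-\varepsilon g)/(g\rho)$, we have $0<r_0<\rho$ and $(1+g)\kappa(\rho-r_0)=gr_0$. The left side of (2) equals
$$\delta^2-g+gr^2+(1+g)\kappa(\rho-r)^2.$$
Its derivative vanishes at $r_0$, where its value is $\delta^2-g+g\rho r_0=0$. This proves (2).

For monotonicity, let $g=e^{2/x}-1$ and $\Gamma=\rho^2\delta^2g/(\delta^2-\varepsilon g)\ge g$. Then $(1+g)(1+\varepsilon\kappa)=1+\Gamma$, so
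$$\iota+1=\frac{\log(1+\Gamma)}{\log(1+g)},\qquad \frac{d\Gamma}{dg}=\frac{\Gamma^2}{\rho^2g^2}.$$
Thus $d\iota/dg\ge0$ exactly when $\vartheta(\Gamma)\ge\rho^2\vartheta(g)$, where $\vartheta(t)=\frac{t}{1+t}\cdot\frac{t}{\log(1+t)}$. This holds because $\vartheta$ is increasing. Finally, $g$ decreases in $x$. ∎

## Appendix B: Proof of Lemma 2

**Reduction.** Affine changes of each coordinate preserve the hypotheses and (3). We may therefore take $P_*=P_\varrho$ and $Q_*=P_r$, where $P_t$ has standard marginals and correlation $t$. The cross coefficients match, so $dP/dP_\varrho$ factors into a function of $y$ and a function of $z$, and
$$\log\frac{dQ^n}{dP^n}=\varphi(y)+\psi(z)+\log\frac{dP_r^n}{dP_\varrho^n}$$
for smooth $\varphi,\psi$. Absorb $dP^n/dP_\varrho^n$ into $f_1,f_2$. Then $\pi\propto fP_\varrho^n$, and the ratio in (3) becomes $P_r^n(fe^{\varphi+\psi})/P_\varrho^n(f)$.

In this appendix, put $\varepsilon=1-\varrho^2$, $\varepsilon'=1-r^2$, $\nu=(\varrho-r)(1-r\varrho)/\varepsilon'$ and
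$$S(y,z)=\frac{\langle y-\varrho z,\,z-\varrho y\rangle}{\varepsilon^2}+\frac{n\varrho}{\varepsilon}.$$
Let $\mathsf T_t$ denote convolution with $N(0,tI)$, and let $p$ denote densities under $P_\varrho^n$. Define
$$D_1=\mathbb E_\pi\log\frac{f_1(Y)}{\mathsf T_\varepsilon f_1(\varrho Z)}=-h(Y|Z)-\mathbb E_\pi\log p(Y|Z),$$
and define $D_2$ symmetrically. We first prove
$$\log\frac{P_r^n(fe^{\varphi+\psi})}{P_\varrho^n(f)}\ge\mathbb E_\pi[\varphi+\psi]-\lambda(D_1+D_2)-\nu\,\mathbb E_\pi S.\tag{6}$$

Modify $\varphi,\psi$ outside the supports of $f_1,f_2$ so that they are smooth with compact support. Replace $f_k$ by $\mathsf T_\eta f_k+\eta$, which tends to $f_k$ boundedly and almost everywhere as $\eta\to0$. Every term of (6) converges by dominated convergence. For $D_1$, and likewise $D_2$, this follows from
$$P_\varrho^n(f)\,D_1=\mathbb E_{P_\varrho^n}\Big[f_2(Z)\,\big(\mathsf T_\varepsilon(f_1\log f_1)-\mathsf T_\varepsilon f_1\log\mathsf T_\varepsilon f_1\big)(\varrho Z)\Big].$$
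So we may assume that $f_1,f_2$ are smooth, bounded above and away from zero, with bounded derivatives. Normalize $P_\varrho^n(f)=1$.

**Interpolation.** For $s\in[0,1]$, let $v\sim N(0,sI)$ and $w\sim N(0,(1-s)I)$ be independent. Define
$$F=\mathsf T_{(1-s)\varepsilon}f_1(v+\varrho w),\qquad G=\mathsf T_{s\varepsilon}f_2(\varrho v+w),\qquad \tilde G=\mathsf T_{s\varepsilon'}(f_2e^\psi)(rv+w).$$
Let $\alpha,\beta,\tilde\beta$ be the gradients of the logarithms of these three smoothed functions, evaluated at the displayed arguments.

Adding independent Gaussian noises of variances $(1-s)\varepsilon$ and $s\varepsilon$ to $v+\varrho w$ and $\varrho v+w$ gives a pair with law $P^n_\varrho$. Hence $\mathbb E_s[\,\cdot\,]=\mathbb E[FG\,\cdot\,]$ is an expectation under a probability measure. The same representation and two integrations by parts give
$$\mathbb E_s\langle\alpha,\beta\rangle=P_\varrho^n\big(\langle\nabla f_1,\nabla f_2\rangle\big)=\mathbb E_\pi S.\tag{7}$$
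Under $\mathbb E_1$, $w=0$ and $v$ has the law of $Y$ under $\pi$. Under $\mathbb E_0$, $v=0$ and $w$ has the law of $Z$ under $\pi$.

The operator $\mathcal L=\partial_s+\frac12(\nabla_v^2-\nabla_w^2)$, with $\nabla^2$ the Laplacian, annihilates $F$, $G$ and $\tilde G$. It also annihilates $FG$, because $\langle\nabla_vF,\nabla_vG\rangle=\langle\nabla_wF,\nabla_wG\rangle$. So for smooth $\Phi(s,v,w)$ with bounded derivatives,
$$\frac{d}{ds}\mathbb E_s\Phi=\mathbb E_s\big[\mathcal L\Phi+\langle\alpha+\varrho\beta,\nabla_v\Phi\rangle-\langle\varrho\alpha+\beta,\nabla_w\Phi\rangle\big].$$
Taking $\Phi=\log F$ and $\Phi=\log G$ gives the derivatives $\frac\varepsilon2\mathbb E_s|\alpha|^2$ and $-\frac\varepsilon2\mathbb E_s|\beta|^2$. Therefore
$$D_1+D_2=\frac\varepsilon2\int_0^1\mathbb E_s\big[|\alpha|^2+|\beta|^2\big]\,ds.\tag{8}$$
With $\xi=(\varrho-r)\alpha+(1-r\varrho)\beta$, the choice $\Phi=\log\tilde G$ gives
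$$\frac d{ds}\mathbb E_s\log\tilde G=\mathbb E_s\Big[\frac{\varepsilon'}2|\tilde\beta|^2-\langle\xi,\tilde\beta\rangle\Big]\ge-\frac{\mathbb E_s|\xi|^2}{2\varepsilon'}.$$
Since $(1-r\varrho)^2-(\varrho-r)^2=\varepsilon\varepsilon'$, all vectors $\alpha,\beta$ satisfy
$$\frac{|\xi|^2}{2\varepsilon'}-\frac\varepsilon2|\beta|^2=\frac{\lambda\varepsilon}2\big(|\alpha|^2+|\beta|^2\big)+\nu\langle\alpha,\beta\rangle.\tag{9}$$
Integrating over $s$ and using (7)–(9),
$$\mathbb E_1\log(\tilde G/G)\ge\mathbb E_\pi\psi-\lambda(D_1+D_2)-\nu\,\mathbb E_\pi S.$$
As $P_r^n(fe^{\varphi+\psi})=\mathbb E_1[e^{\varphi(v)}\tilde G/G]$, Jensen's inequality yields (6).

**Cancellation of moments.** The right side of (6) equals $\mathbb E_\pi\log\frac{dQ^n}{dP^n}+\lambda\mathcal H(\pi)+\mathbb E_\pi V$, where
$$V=\log\frac{dP_\varrho^n}{dP_r^n}+\lambda\log p(y|z)+\lambda\log p(z|y)-\nu S.$$
This is a quadratic form plus a constant. Under the substitution $y=\alpha+\varrho\beta$, $z=\varrho\alpha+\beta$, the quadratic form becomes the difference of the two sides of (9), which is zero. Thus $V$ is constant. Averaging under $P_\varrho^n$, where $S$ has mean zero, gives $V=n\,\mathrm{KL}(P_\varrho\|P_r)-\lambda n\mathcal H(P_\varrho)$. This proves (3). ∎

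## Appendix C: Proof of Theorem 1

Fix $x_i>0$ for the sub-optimal arms, and let $n_i=\lfloor x_iL\rfloor$. We prove the following claim.

*If $\mathbb P\{N_i(T)\le n_i\text{ for all sub-optimal }i\}$ stays bounded away from zero along a sequence $T\to\infty$, then $x$ is feasible in (1).*

The claim implies the theorem. For $\eta>0$, the set $\{x\ge0:\sum_i\Delta_ix_i\le C(b)-\eta\}$ is covered by finitely many boxes $\prod_i[0,x_i]$ whose corners are positive and satisfy $\sum_i\Delta_ix_i<C(b)$. These corners are infeasible. Hence $\sum_i\Delta_iN_i(T)>(C(b)-\eta)L$ with probability tending to one.

**Step 1: Conditioning.** Standardize each sub-optimal arm, changing the sign of $W$ if necessary, so that its law is $P_{\rho_i}$ with $\rho_i\ge0$. Let $Y_i,Z_i\in\mathbb R^{n_i}$ be its first $n_i$ remote and local samples, and write $Y=(Y_i)$, $Z=(Z_i)$. Include all samples of the best arm in the seed. No alternative below changes that arm.

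Let $\mathcal E$ be the event that $N_i(T)\le n_i$ for all sub-optimal $i$ and all entries of $Y,Z$ lie in $[-L,L]$. Its probability stays bounded away from zero. Until the end of this appendix, entropies and mutual informations are computed under $\pi=\mathbb P(\cdot\mid\mathcal E)$. We use two facts.

- **(a)** A fixed quadratic polynomial, summed over the samples of an arm, has variance $O(L)$. Its means under $\pi$ and $\mathbb P$ therefore differ by $O(\sqrt L)$.
- **(b)** Let $\mathbb Q$ be a fixed alternative instance in which a currently sub-optimal arm is the unique best. Consistency gives $\log\mathbb Q(\mathcal E)\le-L+o(L)$.

Let $\Pi$ consist of the seed and the exchanged bits. Given the seed, there are at most $2T^b$ possible bit strings. The event that $\mathcal E$ occurs with a given string is a product set $R=\mathcal Y\times\mathcal Z$. Here $\mathcal Y$ says that the remote terminal agrees with the string, reads at most $n_i$ entries of list $i$, and has its entries in $[-L,L]$. The set $\mathcal Z$ says that the learner agrees with the string, plays arm $i$ at most $n_i$ times, and has its entries in $[-L,L]$. Given $\Pi$, the law of $(Y,Z)$ under $\pi$ is the original law conditioned on $R_\Pi$.

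**Step 2: The budget.** Number the sub-optimal arms, and let $U_i=(\Pi,Y_{<i},Z_{>i})$. Define
$$I_i=n_i\log(2\pi e\,\varepsilon_i)-h(Y_i|Z_i,U_i)-h(Z_i|Y_i,U_i),\qquad D=\sum_i\frac{n_i}2\log\frac1{\varepsilon_i}-I(Y;Z|\Pi).$$
Non-negativity of relative entropy and (a) give $I_i\ge-o(L)$.

We have $\mathbb E_\pi[1/\mathbb P(R_\Pi)]\le2T^b/\mathbb P(\mathcal E)$. By Jensen's inequality and (a),
$$h(Y,Z|\Pi)\ge\sum_in_i\log\big(2\pi e\sqrt{\varepsilon_i}\big)-bL-o(L).$$
Together with the bounded supports, this shows that all the entropies here are finite. The chain rule and the fact that conditioning reduces entropy give
$$\begin{aligned}h(Y,Z|\Pi)&=h(Y|Z,\Pi)+h(Z|Y,\Pi)+I(Y;Z|\Pi)\\&\le\sum_i\big[h(Y_i|Z_i,U_i)+h(Z_i|Y_i,U_i)\big]+I(Y;Z|\Pi).\end{aligned}$$
Consequently,
$$\sum_iI_i+D\le bL+o(L).\tag{10}$$

**Step 3: Removing all correlations.** Fix a sub-optimal arm $i$ and $\delta>\delta_i$. Let $m\in\mathbb R^2$ have entry $\delta$ in the reward coordinate and $0$ in the other. Let $\mathbb Q$ give arm $i$ the law $N(m,I+mm^\top)$, and every other sub-optimal arm the law $N(0,I)$. Then arm $i$ is the unique best, and $Y$ and $Z$ are independent.

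Write $p,q$ for the densities of $(Y,Z)$ under $\mathbb P,\mathbb Q$. For each value of $\Pi$, with means and entropies conditional on that value, Jensen's inequality gives
$$\log\mathbb Q(\mathcal Y)+\log\mathbb Q(\mathcal Z)\ge\mathbb E\log q+h(Y)+h(Z),$$
whereas $\log\mathbb P(R)=\mathbb E\log p+h(Y,Z)$. Also $\mathbb Q(\mathcal E)\ge\mathbb P(\mathcal E)\,\mathbb E_\pi[\mathbb Q(R_\Pi)/\mathbb P(R_\Pi)]$. Using Jensen's inequality again, and then (a),
$$\log\mathbb Q(\mathcal E)\ge\mathbb E_\pi\log\frac qp+I(Y;Z|\Pi)-O(1)=-\frac{n_i}2\log(1+\delta^2)-D-o(L).$$
Apply (b) and let $\delta\downarrow\delta_i$. Since $i$ was arbitrary,
$$\liminf D/L\ge\max_i\,(1-d_ix_i).\tag{11}$$

**Step 4: Weakening one correlation.** We show that
$$\liminf I_i/L\ge\iota_i(x_i).\tag{12}$$
This is clear if $x_i\ge1/d_i$, so assume $x_i<1/d_i$.

If $\rho_i=0$, change only arm $i$, to $N(m,I+mm^\top)$. Jensen's inequality and (a) give $\log\mathbb Q(\mathcal E)\ge-\frac{n_i}2\log(1+\delta^2)-o(L)$. This contradicts (b) for $\delta$ near $\delta_i$. So $\rho=\rho_i>0$; write $\varepsilon=\varepsilon_i$.

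Choose $\delta$ and $g$ with
$$\delta_i^2<\delta^2<g<\min\{e^{2/x_i}-1,\ \delta_i^2/\varepsilon\},$$
and take $\kappa,r_0$ from Lemma 1. Let $\mathbb Q$ change only arm $i$, from $P=P_\rho$ to
$$Q=N\Big(m,\begin{pmatrix}1&r_0\\r_0&1\end{pmatrix}+mm^\top\Big).$$
Its covariance has determinant $1+\delta^2-r_0^2$, and its cross coefficient is $c=r_0/(1+\delta^2-r_0^2)$.

Let $P_*$ be centered with covariance
$$\frac1{1+\kappa}\begin{pmatrix}1&\rho\\\rho&1+\varepsilon\kappa\end{pmatrix}.$$
The determinant is $\varepsilon/(1+\kappa)$, so $P_*$ has the cross coefficient $\rho/\varepsilon$ of $P$. Moreover, $\mathcal H(P_*)=\log(2\pi e\,\varepsilon)-\frac12\log(1+\varepsilon\kappa)$.

Obtain $Q_*$ from $P_*$ by lowering the off-diagonal covariance by $\rho-r_0$. By Lemma 1, its off-diagonal entry and determinant are
$$\frac{r_0}{(1+g)(1+\kappa)}\qquad\text{and}\qquad\frac{1-r_0^2-\kappa(\rho-r_0)^2}{1+\kappa}=\frac{1+\delta^2-r_0^2}{(1+g)(1+\kappa)}.$$
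So $Q_*$ is nonsingular with cross coefficient $c$. The Gaussian divergence formula gives
$$\mathrm{KL}(P\|Q)=\frac12\log\frac{1+\delta^2-r_0^2}{\varepsilon}-c(\rho-r_0)=\mathrm{KL}(P_*\|Q_*)+\frac12\log(1+g).$$

Given $U_i$, the law of $(Y_i,Z_i)$ under $\pi$ is proportional to $f_1(y)f_2(z)P^{n_i}$, where
$$f_1(y)=\mathbb P\{(Y_{<i},y,Y_{>i})\in\mathcal Y\mid Y_{<i},Z_{>i}\},\qquad f_2(z)=\mathbb P\{(Z_{<i},z,Z_{>i})\in\mathcal Z\mid Y_{<i},Z_{>i}\}.$$
This uses the independence of $Y_{>i}$ and $Z_{<i}$ given $(Y_{<i},Z_{>i})$ under $\mathbb P$. The other arms are unchanged, so with $f=f_1f_2$,
$$\mathbb Q(\mathcal E)\ge\mathbb P(\mathcal E)\,\mathbb E_\pi\big[Q^{n_i}(f)/P^{n_i}(f)\big].$$
Jensen's inequality, Lemma 2 and (a) now give
$$\log\mathbb Q(\mathcal E)\ge-\frac{n_i}2\log(1+g)-\lambda\Big[I_i-\frac{n_i}2\log(1+\varepsilon\kappa)\Big]-o(L),$$
where $\lambda>0$ does not depend on $T$. Since $\frac{x_i}2\log(1+g)<1$, fact (b) forces $\liminf I_i/L\ge\frac{x_i}2\log(1+\varepsilon\kappa)$. Let $\delta\downarrow\delta_i$, and then let $g$ increase to its upper limit. This proves (12), including the case $\iota_i(x_i)=\infty$.

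Substituting (11) and (12) in (10) shows that $x$ is feasible. ∎

## Appendix D: Proofs of Proposition 1 and Theorem 2

We use two standard facts.

- **Spherical caps.** If $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^k$, $k\geq2$, then $\mathbb P\{\zeta\ge t\}\le(1-t^2)_+^{(k-1)/2}$ for $t\ge0$. Indeed, $1-\zeta^2$ has law $\mathrm{Beta}(\frac{k-1}2,\frac12)$, which stochastically dominates $\mathrm{Beta}(\frac{k-1}2,1)$.
- **Hotelling's distribution** [21, Ch. 5]. Take $n$ samples from a nonsingular bivariate Gaussian law with mean $m$. Let $\hat m$ and $\hat\Sigma$ be their mean and covariance, with divisor $n$. Then $H=(\hat m-m)^\top\hat\Sigma^{-1}(\hat m-m)$ is a ratio of independent $\chi^2_2$ and $\chi^2_{n-2}$ variables. Hence $\mathbb P\{H\ge t\}=(1+t)^{-(n-2)/2}$ and $\mathbb E(1+H)^{(n-3)/2}=n-2$.

**Proof of Proposition 1.** Consider an arm $i\ne j$ with $\mu_i\ge\theta$, and drop its index. Let $r=\langle y,z\rangle$, which is the sample correlation up to sign. Put $t_X=(\mu-\bar X)/S_X$ and $t_W=(\omega-\bar W)/S_W$. When (T1) holds, $t_X\ge\tilde\delta+\gamma$ and $|t_W|\le\gamma$, so
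$$H=t_W^2+\frac{(t_X\mp rt_W)^2}{1-r^2}\ge\frac{\tilde\delta^2}{1-r^2}.\tag{13}$$
Thus (T1) has probability at most $(1+\tilde\delta^2)^{-(n-2)/2}$. For a plain arm this is at most $1/T$. Suppose the arm is coded.

Given the data, the cap bound shows that the expected number of tuples satisfying the inequalities in (T3) is at most $\prod_k\Lambda_k$. Any tuple other than the encoded one has the same hash with conditional probability $2^{-\ell}$. By (4), the test passes through such a tuple with probability at most $1/T$.

Otherwise the encoded codeword $u$ of arm $i$ must satisfy $\langle u,z\rangle\ge\tilde\rho a^+$. Given the data and $a'=\langle u,y\rangle\in[a,a^+]$,
$$\langle u,z\rangle=a'r+\sqrt{1-a'^2}\,\sqrt{1-r^2}\;\zeta,\tag{14}$$
where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{n-2}$.

If $r<\tilde\rho$, passing requires $\zeta\ge\sqrt{\kappa_i}\,(\tilde\rho-r)/\sqrt{1-r^2}$. By the cap bound, (2) and (13), on (T1) this has conditional probability at most
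$$\Big(1-\frac{\kappa_i(\tilde\rho-r)^2}{1-r^2}\Big)_+^{(n-3)/2}\le\Big(\frac{1+H}{1+g}\Big)^{(n-3)/2}.$$
If $r\ge\tilde\rho$, then (13) gives $H\ge g$, so the right side is again an upper bound. Its expectation is $(n-2)/(nT)\le1/T$. ∎

**Proof of Theorem 2.**

*Consistency.* The algorithm plays $O(KL^2)$ rounds before committing. The probability that $j$ is sub-optimal and $\theta>\mu^\star$ is $e^{-\Omega(L^2)}$. So is the probability that Step 5 commits to a sub-optimal arm. If $j$ is sub-optimal and $\theta\le\mu^\star$, Proposition 1 bounds the conditional probability of committing to $j$ in Step 4 by $2/T$. Wrong commitments therefore contribute $O(1)$ regret, and $\mathfrak R_T=O(L^2)$ on every instance.

Now suppose the best arm is unique. Let $\mathcal G$ be the event that all pilot estimates are within $L^{-1/5}$ of their true values and $|\theta-\mu_j|\le L^{-1/5}$. Gaussian and chi-square tail bounds give $\mathbb P(\mathcal G^c)=o(L^{-2})$. On $\mathcal G$, for large $T$, the leader is the best arm and $\tilde\delta_i=\delta_i-2\gamma+o(\gamma)$. If $\rho_i=0$, then $\tilde\rho_i=0$. Otherwise $\tilde\rho_i=|\rho_i|-\gamma+o(\gamma)$ and the sign is correct. The estimates below are uniform on $\mathcal G$.

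*Cost of the plan.* Let $x$ attain (1). Take $\eta>0$ with $x_i+\eta\ne1/d_i$ for all $i$, and consider $n_i=\lceil(x_i+\eta)L\rceil$. Then $g_i\to e^{2/(x_i+\eta)}-1$. So arm $i$ is eventually plain if $x_i+\eta>1/d_i$, and otherwise it is eventually coded with $\kappa_i$ bounded.

A coordinate of a uniform unit vector in $\mathbb R^{n-1}$ has density at least $\frac12(1-t^2)^{n/2}$. Also $1-(a_i^+)^2\ge(1-a_i^2)(1-1/n_i)$. Hence $p_i\ge\frac{1-a_i}{4n_i}(1+\kappa_i)^{-n_i/2}$, and
$$\log\Lambda_i\le\frac{n_i}2\log\big(1+(1-\tilde\rho_i^2)\kappa_i\big)+O(\log L)=\big(\iota_i(x_i+\eta)+o(1)\big)L.$$
By Lemma 1 and the feasibility of $x$, the logarithm of the left side of (4) is at most
$$\Big(-b-d_i(x_i+\eta)+\sum_k\iota_k(x_k)+o(1)\Big)L\le\big(-1-\eta d_i+o(1)\big)L.$$
This plan is therefore admissible for large $T$. Since $\theta-\hat\mu_i=\Delta_i+o(1)$ and $\eta$ can be arbitrarily small, the chosen plan has $\sum_i\Delta_in_i\le(C(b)+o(1))L$.

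*The test passes.* In an admissible plan the $g_i$ are bounded, so $n_i=\Omega(L)$. Except with conditional probability $o(L^{-2})$, the following hold:

- All fresh sample means, standard deviations and correlations are within $L^{-1/5}$ of their true values.
- Each search in (T2) succeeds, since it fails with probability $(1-p_i)^{M_i}\le e^{-n_i}$.
- Each $\zeta$ in (14) is at least $-n_i^{-1/4}$.

The first statement gives (T1), and also $\langle y_i,z_i\rangle\ge\tilde\rho_i+\gamma/2$ for coded arms. As $a_i\ge\sqrt{\gamma/2}$, equation (14) gives, for large $T$,
$$\langle u,z_i\rangle\ge\tilde\rho_ia_i+\frac{L^{-3/16}}{2\sqrt2}-n_i^{-1/4}\ge\tilde\rho_ia_i^+.$$
So the encoded tuple satisfies (T3).

Step 1 costs $O(\sqrt L)$ regret, and Step 2 costs nothing on $\mathcal G$. The event $\mathcal G^c$ and a failed test together add $o(L^{-2})\cdot O(L^2)$ before commitment. Hence $\mathfrak R_T\le(C(b)+o(1))L$, and Theorem 1 gives the reverse inequality. ∎
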